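# BASIC FEASIBLE GRAPHS OF MANUFACTURING NETWORKS: CHARACTERIZATIONS AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Fang and Qi gave necessary conditions on the graph of a feasible basis of the uncapacitated minimum distribution cost problem. We give conditions, testable in polynomial time, that are necessary and sufficient for a graph to arise from some ratios and demands. For nondegenerate bases they remain exact whichever positive demands are prescribed. For general manufacturing networks with prescribed capacities, supplies and demands, a min–max formula decides which patterns of empty and saturated arcs belong to a basic feasible solution for some ratios. Two related questions are harder. Recognizing possibly degenerate feasible bases for prescribed demands is equivalent to symbolic determinant identity testing, and deciding whether a graph is a basis for all ratios is coNP-complete.

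*Keywords:* Network flow; Manufacturing; Basic feasible graph; Matroid; Computational complexity

## 1 INTRODUCTION

The bases of an ordinary network flow problem are its spanning trees. Fang and Qi [5] introduced manufacturing networks, in which some nodes split or combine flow in fixed ratios, and studied what replaces these trees. Their main structural result [5, Theorem 6.1] concerns the uncapacitated minimum distribution cost problem. It says that a basic feasible graph is a spanning tree with a specified number of extra arcs, subject to conditions on cycles and splitting nodes. These conditions are not sufficient.

Bases and simplex methods for this model were studied further in [13,18,19]. Closely related work concerns processing networks [3,9] and equal flow sets [1]. In particular, the idea of representing a basis by a spanning tree with one arc per process goes back to Koene [9]. These methods take the ratios as given and treat the remaining linear systems numerically. To our knowledge, they do not determine which graphs can occur as feasible bases. The separate question of strongly polynomial solvability raised in [5] is covered by the algorithm for general linear programming announced by OpenAI in 2026; see [10].

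Section 2 fixes the notation. In Section 3 we characterize the graphs that are basic feasible for some ratios and demands, which gives an exact form of the theorem of Fang and Qi. Section 4 treats the full manufacturing model, with capacities, several sources, inventories and assembly. There all data except the ratios are prescribed, and a min–max formula determines the possible patterns of basic feasible solutions.

The next two sections return to uncapacitated distribution networks. In Section 5 we show that the possible nondegenerate bases are the same for all positive demands. When degeneracy is allowed, recognition for prescribed demands becomes equivalent to Edmonds' problem on symbolic determinants [4]. In Section 6 we show that being a basis for all ratios is coNP-complete to decide, although it is polynomial for nondegenerate bases of acyclic networks with a fixed number of termination nodes. Section 7 contains final remarks.

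Our main tools are Rado's theorem [15], Lovász's theorem on generic hyperplane sections [12], and the work of Fortune, Hopcroft and Wyllie on disjoint paths [6]. Lemmas 2.1, 2.2 and 4.2 are known in substance.

## 2 NODES, ARCS AND BLOCKS

A *distribution network* is a loopless digraph $G=(N,A)$ with $n$ nodes of four kinds.

1. The source $s$ has no entering arc.
2. The $p\ge1$ termination nodes, or $T$-nodes, have no leaving arc.
3. A $D$-node has one entering arc and divides its flow among its leaving arcs in fixed positive ratios.
4. The remaining nodes, called $O$-nodes, only conserve flow.

Directed cycles are allowed unless we say otherwise. Add a root $o$, a *supply arc* $(o,s)$, and a *slack arc* $(j,o)$ for each $T$-node $j$. Let $E$ be the enlarged arc set. Let $\chi_v\in\mathbb R^N$ be the unit vector of $v$, with $\chi_o=0$. For $e=(v,w)$ put $a_e=\chi_w-\chi_v$, and write $\partial x=\sum_e x_ea_e$.

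The arcs leaving a $D$-node form a *block*, and every other arc is a block by itself. A *ratio vector* is a positive $k\in\mathbb R^E$ with sum one on each block. A *demand vector* $d\in\mathbb R^N$ is positive on the $T$-nodes and zero elsewhere. Up to row operations, the constraints of [5, (6.1)] are

$$\partial x=d,\qquad x_P\in\mathbb Rk_P\ \text{ for each block }P,\qquad x\ge0. \tag{2.1}$$

Here $x_P$ is the restriction of $x$ to $P$, extended by zero when necessary.

Block $P$ contributes $|P|-1$ independent ratio equations. Let $q=\sum_P(|P|-1)$. A *basis* is a set $B$ of $n+q$ arcs with independent columns. It is *feasible* if its basic solution is nonnegative, and *nondegenerate* if that solution is positive on $B$. We identify a feasible basis with its *basic feasible graph*. A basic feasible solution is a vertex of (2.1). Equivalently, it is a feasible $x$ for which the vectors $\partial k_P$ of the blocks in its support are independent.

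A block is *full* if it is contained in $B$. Call $B$ *admissible* if every block has at most one arc outside $B$ and exactly $n$ blocks are full.

**LEMMA 2.1 (Reduction to Blocks)** *A set $B$ is a basis if and only if it is admissible and*
$$f_B(k):=\det(\partial k_P)_{P\text{ full}}\ne0 .$$

*Proof* The ratio equations of $P$ involve only arcs of $P$, so a basis contains at least $|P|-1$ of them. When this holds for all $P$, the size of $B$ is $q$ plus the number of full blocks. Moreover, the vectors supported in $B$ that satisfy the ratio equations are exactly the linear combinations of the $k_P$ with $P$ full. ■

By transposition, an admissible $B$ is a basis exactly when the *potential equations*

$$y_o=0,\qquad \sum_{(v,w)\in P}k_{vw}(y_w-y_v)=0\quad(P\text{ full}) \tag{2.2}$$

have only the zero solution.

A *selection* from a family of blocks chooses one arc from each block. For admissible $B$, multilinearity gives

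$$f_B(k)=\sum_\sigma \operatorname{sgn}(\sigma)\prod_{e\in\sigma}k_e , \tag{2.3}$$

where $\sigma$ runs over the selections from the full blocks. Here $\operatorname{sgn}(\sigma)$ is the determinant of the selected columns $a_e$, taken in the order of their blocks. It is $\pm1$ if $\sigma$ is an undirected spanning tree on $N\cup\{o\}$, and zero otherwise. In the first case $\sigma$ is a *selection tree*.

Call a family of blocks *sparse* if any $j\ge1$ of its members touch at least $j+1$ nodes of $N\cup\{o\}$. This is independence in the hypergraphic matroid of Lorea [11]. Below, "almost all $k$" means all ratio vectors outside the zero set of a polynomial that does not vanish on all of them.

**LEMMA 2.2 (Independent Blocks)** *For a family of blocks, the following are equivalent:*

(i) *the vectors $\partial k_P$ are independent for some $k$;*

(ii) *they are independent for almost all $k$;*

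(iii) *some selection is a forest;*

(iv) *the family is sparse.*

*Proof* Expand each maximal minor as in (2.3). Different selections give different monomials, so some minor is a nonzero polynomial exactly when (iii) holds. Each minor is homogeneous in each block, so normalizing $k$ has no effect. Thus (i), (ii) and (iii) are equivalent.

By Rado's theorem [15], (iii) holds exactly when the union of any $j$ blocks has rank at least $j$ in the graphic matroid. This implies (iv). Conversely, every block is connected, so applying (iv) to each connected component of such a union gives the rank inequality. ■

## 3 BASIC FEASIBLE GRAPHS

Feasibility requires a condition on directions as well. Call $S\subseteq E$ *supplying* if it is a union of blocks, it touches every $T$-node, and every node of $N$ that it touches lies on a directed walk in $S$ from $o$ to a $T$-node.

**LEMMA 3.1 (Supplying Sets)**

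(i) *The support of a basic feasible solution is supplying.*

(ii) *If $S$ is supplying, then for every $k$ there is a demand vector $d$ for which (2.1) has a solution with support $S$.*

(iii) *If $S$ is supplying, then for every demand vector $d$ there is an $x\ge0$ with support $S$ and $\partial x=d$. This $x$ need not obey prescribed ratios.*

*Proof* (i) The support $S$ of $x$ is a union of blocks and touches every $T$-node. Let $Z$ be the set of nodes not reachable from $o$ in $S$. No flow enters $Z$. Summing the balance equations over $Z$ shows that no flow leaves it and that it has no demand. The part of $x$ inside $Z$ therefore solves the homogeneous equations, and it is zero because $x$ is a vertex. Hence every node touched by $S$ is reachable from $o$.

Let $Z'$ be the set of nodes of $N$ that cannot reach a $T$-node in $S$. It has no demand and no flow leaves it, so no flow enters it. Thus it contains no node reachable from $o$.

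(ii) Start a random walk along the supply arc. At a $D$-node use the probabilities $k$. At $s$ and at an $O$-node choose uniformly among the leaving arcs in $S$. Stop at the first $T$-node. The expected numbers of arc traversals are finite, obey the ratios, and are positive exactly on the nonslack arcs of $S$. Each $T$-node receives a positive amount. If its slack arc is in $S$, send half of that amount along it. What remains defines $d$.

(iii) Take $x^0$ and $d^0$ from (ii), and choose $\varepsilon>0$ with $\varepsilon d^0\le d$. For each $T$-node $j$, add to $\varepsilon x^0$ a flow of value $d_j-\varepsilon d^0_j$ along a path in $S$ from $o$ to $j$. ■

**THEOREM 3.2 (Characterization of Basic Feasible Graphs)** *For an uncapacitated distribution network and a set $B\subseteq E$, the following are equivalent:*

(i) *$B$ is a feasible basis for some ratios and demands;*

(ii) *for almost all ratios there are demands for which $B$ is a feasible basis;*

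(iii) *$B$ is admissible, has a selection tree, and contains a supplying set;*

(iv) *$B$ is admissible, its full blocks form a sparse family, and it contains a supplying set.*

*These conditions can be tested in polynomial time.*

*Proof* Lemma 2.2 shows that (iii) and (iv) are equivalent. Lemmas 2.1, 2.2 and 3.1(i) show that (i) implies (iii). Under (iii), $B$ is a basis for almost all $k$. For each such $k$, Lemma 3.1(ii) gives a feasible solution supported in $B$, which must be its basic solution. This proves (ii), and (ii) implies (i).

A selection tree can be sought by matroid intersection [17]. To find a supplying set, start with the full blocks. Repeatedly delete a block having a head in $N$ from which no $T$-node can be reached along the remaining arcs. Then retain only the blocks whose tails are reachable from $o$. No block of a supplying subset of $B$ is ever removed. The final set is supplying if it touches all $T$-nodes. Hence the procedure finds the largest supplying subset $S(B)$ whenever one exists. ■

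The assertions of [5, Theorem 6.1] follow from (iii) and Lemma 3.1(i). The source and all $T$-nodes are active, and the selection tree joins every node to one of them. So the basic arcs in $A$ connect $N$. A cycle avoiding the $D$-nodes would lie in every selection, which is impossible. A $D$-node missing two of its arcs would either violate admissibility or touch no full block, and a $D$-node missing one carries no flow. Finally, if $p_B$ slack arcs are basic, then $|B\cap A|=(n-1)+(q-p_B)$.

The new conditions are strictly stronger. Let $s$ feed an $O$-node $v$, and let $v$ feed four $D$-nodes. Three of them have outputs $t_1,t_2$, and the fourth has outputs $t_3,t_4$, where the $t_i$ are $T$-nodes. The nonslack arcs meet all the graph conditions of [5, Theorems 6.1 and 6.2]. However, the first three $D$-nodes and their entering arcs give six blocks on six nodes, so this graph is never a basis.

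The count also identifies the pivoting graph, which [5, Section 8] discusses case by case.

**COROLLARY 3.3 (Pivoting Graph)** *Let $B$ be a basis, and add a nonbasic arc. The $n+1$ blocks that are now full contain a unique minimal nonsparse family $\mathcal C$. The pivot direction vanishes outside $\mathcal C$. For almost all $k$ it is nonzero on every block of $\mathcal C$.*

*Proof* By Lemma 2.2, the sparse families are the independent sets of a matroid. So $\mathcal C$ is a fundamental circuit, and deleting a block $P$ leaves a sparse family exactly when $P\in\mathcal C$. By Cramer's rule, the pivot direction is nonzero on $P$ exactly when the vectors of the other $n$ blocks are independent. Now apply Lemma 2.2 again. ■

## 4 GENERAL MANUFACTURING NETWORKS

In Theorem 3.2 the demands may be chosen to suit the graph. We now prescribe everything except the ratios. In this section only, let $E$ be any set of arcs on $N\cup\{o\}$, with any partition into blocks. Fix $b\in\mathbb R^N$ and capacities $u_e\in(0,\infty]$, and put

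$$F(k)=\{x:\ \partial x=b,\ \ 0\le x\le u,\ \ x_P\in\mathbb Rk_P\text{ for each block }P\}.$$

This covers the full model of [5]. Supplies, surpluses and inventories become arcs at $o$, after shifting lower bounds to zero. Subdivide every arc joining two process nodes, that is, $D$-nodes or combination nodes ($C$-nodes). If the ratios of a process are required to sum to one, its outputs (for a $D$-node) or inputs (for a $C$-node) form a block. If they are arbitrary positive numbers, identify the process node with $o$ and put all its arcs in one block.

Let $U\subseteq S\subseteq E$. A vector $x$ has *pattern* $(S,U)$ if it is zero outside $S$, equals $u$ on $U$, and satisfies $0<x_e<u_e$ on $S\setminus U$. Let $X(S,U)$ be the set of vectors with this pattern and $\partial x=b$. The pattern occurs in some $F(k)$ exactly when

$$S\text{ is a union of blocks and }X(S,U)\ne\emptyset , \tag{4.1}$$

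since the ratios can be read off from $x$. The points of $F(k)$ with this pattern then form the relative interior of a face.

Introduce one extra element $*$, and set
$$J=(S\setminus U)\cup\{*\},\qquad a_*=\sum_{e\in U}u_ea_e-b .$$
For $Y\subseteq J$ let $\rho(Y)$ be the rank of $\{a_e:e\in Y\}$. It can be read from the graph with nodes $N\cup\{o\}$ and arcs $Y\setminus\{*\}$. If this graph has $c$ components avoiding $o$, then

$$\rho(Y)=\begin{cases}n-c+1,&\text{if }*\in Y\text{ and }a_*\text{ has nonzero sum on one of these components},\\ n-c,&\text{otherwise.}\end{cases} \tag{4.2}$$

Divide $J$ into *classes*. Each block contained in $S\setminus U$ is a class, and the rest of $J$, including $*$, is one class $C_0$. A *grouping* is a partition into nonempty unions of classes.

**THEOREM 4.1 (Patterns for Prescribed Data)** *Assume (4.1). The least dimension of the face with pattern $(S,U)$, over all ratios for which the pattern occurs, is*

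$$\max_{\mathcal Q}\ \sum_{Y\in\mathcal Q}\bigl(\rho(J)-\rho(J\setminus Y)+1\bigr)-\rho(J)-1, \tag{4.3}$$

*where $\mathcal Q$ runs over the groupings of $J$. In particular, $(S,U)$ is the pattern of a basic feasible solution for some ratios if and only if (4.3) is zero. For rational data, (4.1) can be tested and (4.3) evaluated in polynomial time.*

The difficulty is that the ratios must admit a flow for the given data, so they cannot be chosen independently as in Lemma 2.2. We choose the flow generically instead. The following lemma is a dual form of Lovász's theorem on generic hyperplane sections [12]; see also [16]. We include a proof.

**LEMMA 4.2 (Lovász)** *Let $K\subseteq\mathbb R^J$ be a subspace that vanishes identically on no class. Let $K_Y$ be its projection onto the coordinates $Y$, and let $r(Y)=\dim K_Y$. For $z\in K$ nonzero on every class, put*
$$g(z)=\dim\{\xi\in K:\ \xi_C\in\mathbb Rz_C\text{ for every class }C\}.$$
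*Then*
$$g(z)\ge\dim K-\min_{\mathcal Q}\sum_{Y\in\mathcal Q}(r(Y)-1),$$
*with equality on a dense open subset of $K$.*

*Proof* Requiring $\xi_Y\in\mathbb Rz_Y$ imposes $r(Y)-1$ linear conditions on $\xi\in K$. Doing so for all $Y\in\mathcal Q$ proves the inequality.

Let $Y$ be a union of $m(Y)$ classes, and let $\Lambda_Y$ consist of the vectors on $Y$ that are constant on each class. With products taken coordinatewise, put
$$L_Y=K_Y+\Lambda_Yz_Y,\qquad g_Y=\dim(K_Y\cap\Lambda_Yz_Y).$$
Thus $g_J=g(z)$ and $\dim L_Y=r(Y)+m(Y)-g_Y$. Choose $z$ nonzero on every class so that every $L_Y$ has the largest possible dimension. Such points form a dense open subset of $K$.

We show by induction on $m(Y)$ that
$$r(Y)-g_Y=\sum_{Y'\in\mathcal Q}(r(Y')-1)$$
for some grouping $\mathcal Q$ of $Y$. If $g_Y=1$, take $\mathcal Q=\{Y\}$. Otherwise there is a nonconstant $\gamma\in\Lambda_Y$ with $\gamma z_Y\in K_Y$.

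Fix $\xi\in K$. The linear map $\beta\mapsto\beta(z+\varepsilon\xi)_Y$ from $\Lambda_Y$ to $\mathbb R^Y/K_Y$ has constant rank for small $\varepsilon$. Its kernel therefore contains a differentiable curve $\gamma(\varepsilon)$ with $\gamma(0)=\gamma$. Differentiation gives
$$\gamma\xi_Y+\gamma'(0)z_Y\in K_Y .$$
Hence $\gamma K_Y\subseteq L_Y$, and so $\gamma L_Y\subseteq L_Y$.

Let $Y_1,\dots,Y_t$ be the level sets of $\gamma$, where $t\ge2$. Their indicator vectors are polynomials in $\gamma$. Consequently $L_Y$ is the direct sum of its projections $L_{Y_i}$. Comparing dimensions gives $r(Y)-g_Y=\sum_i(r(Y_i)-g_{Y_i})$, and the induction hypothesis applies to each $Y_i$. ■

*Proof of Theorem 4.1* Let $K=\{\xi\in\mathbb R^J:\sum_e\xi_ea_e=0\}$. Each $x\in X(S,U)$ gives a positive vector $z=(x_{S\setminus U},1)\in K$. The positive multiples of these vectors form a nonempty open subset of $K$.

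Suppose $x\in F(k)$. A direction $\xi$ of its face is supported in $S\setminus U$, satisfies $\partial\xi=0$, and is proportional to $x$ on every block of $S$. In particular, it vanishes on every block meeting $U$. After setting $\xi_*=0$, these directions are exactly the vectors in the space defining $g(z)$ that vanish on $C_0$. This is one nontrivial linear condition, so the face has dimension $g(z)-1$.

Every $x\in X(S,U)$ lies in some $F(k)$, and $g$ is unchanged by scaling. Lemma 4.2 therefore gives the least dimension. Substituting
$$\dim K=|J|-\rho(J),\qquad r(Y)=|Y|-\rho(J)+\rho(J\setminus Y)$$
yields (4.3).

Condition (4.1) is tested by linear programming. For a rational family of subspaces, the minimum over partitions of the sum of $(\text{dimension of the span}-1)$ is computable in polynomial time [7], [16, Theorem 1.6]. Apply this to the subspaces spanned by the coordinate functionals of each class on $K$. ■

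Sparsity alone does not suffice in this generality. Send exactly one unit from $v$ to $w$ along two routes. One is a direct arc. The other passes through a $D$-node, two parallel $O$-nodes and a $C$-node, and has six arcs. With ratios summing to one, there are five blocks, and they form a sparse family. Here $\rho(J)=5$. Grouping $J$ into the long route, the direct arc and $*$ gives $5+1+1-6=1$ in (4.3). So no basic feasible solution uses both routes.

## 5 PRESCRIBED DEMANDS

We return to (2.1). With one source and no capacities, the min–max condition reduces to sparsity.

**THEOREM 5.1 (Independence of the Demands)** *Fix an uncapacitated distribution network and any demand vector $d$.*

(i) *A set $S$ is the support of a basic feasible solution for some ratios if and only if it is supplying and its blocks form a sparse family.*

(ii) *A set $B$ is a nondegenerate feasible basis for some ratios if and only if it is admissible and supplying and its blocks form a sparse family.*

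*Neither condition depends on $d$.*

*Proof* Necessity in (i) follows from Lemmas 2.2 and 3.1(i). For sufficiency, choose $k^0$ making the vectors $\partial k^0_P$, $P\subseteq S$, independent. Lemma 3.1(ii) gives a demand vector $d^0$ and a solution with support $S$, and this solution is a vertex. Hence (4.3) is zero for the pattern $(S,\emptyset)$ and $b=d^0$.

Now replace $d^0$ by $d$. Condition (4.1) still holds by Lemma 3.1(iii). A demand vector has nonzero sum on a set of nodes exactly when that set contains a $T$-node. By (4.2), the function $\rho$ is therefore unchanged. So (4.3) is still zero, and Theorem 4.1 proves (i).

A nondegenerate feasible basis is the same as a support of a vertex having $n+q$ arcs. Thus (ii) follows from (i) and Lemma 2.1. ■

Degenerate bases behave differently. *Edmonds' problem* [4] asks, for integer $h\times h$ matrices $M_0,\dots,M_m$, whether the determinant of
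$$M(z)=M_0+z_1M_1+\dots+z_mM_m$$
is a nonzero polynomial. Random substitution solves it with high probability. Its derandomization is closely tied to circuit lower bounds [8].

**THEOREM 5.2 (Degenerate Bases)** *Given an uncapacitated distribution network, a rational demand vector $d$ and a set $B$, consider the problem of deciding whether $B$ is a feasible basis for some ratios. This problem is equivalent to Edmonds' problem under polynomial-time many-one reductions, even when restricted to acyclic networks.*

*Proof* We first reduce to Edmonds' problem. We may assume that $B$ is admissible and that $S=S(B)$ exists, since otherwise the answer is negative. Consider the affine space
$$X=\{x\in\mathbb R^E:\partial x_S=d\},$$
in which the coordinates outside $S$ are free. We claim that the answer is positive exactly when $f_B$ does not vanish identically on $X$.

By Lemma 3.1(iii), the positive vectors form a nonempty open subset of $X$. If $f_B$ is not identically zero on $X$, choose a positive $x\in X$ with $f_B(x)\ne0$, and normalize it on each block to obtain $k$. Then $B$ is a basis with basic solution $x_S\ge0$.

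Conversely, let $B$ be a feasible basis for $k$, with basic solution $x^1$. Its support $S_1$ is supplying, so $S_1\subseteq S$. Take $x^0,d^0$ from Lemma 3.1(ii) for $S$ and $k$. By Lemma 3.1(iii), choose $x^2$ supported on $S_1$ with $\partial x^2=d^0$. Define $x(\varepsilon)\in X$ to equal $x^1+\varepsilon(x^0-x^2)$ on $S$ and $k$ outside $S$.

On each block of $S_1$, this vector tends to a positive multiple of $k_P$ as $\varepsilon\to0$. On every other block it is a positive multiple of $k_P$ for $\varepsilon>0$. Since $f_B$ is linear in each full block, $f_B(x(\varepsilon))\ne0$ for small $\varepsilon>0$. This proves the claim. Parametrizing $X$ and clearing denominators gives an instance of Edmonds' problem.

For the reverse reduction we use two gadgets. All their arcs are put in $B$ unless stated otherwise, and no slack arc is in $B$. The supply arc is in $B$, so (2.2) gives $y_s=0$.

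A *wire* between two $O$- or $T$-nodes $v,v'$ is a new $O$-node $w$, with arcs $(w,v)$ and $(w,v')$ and a nonbasic arc $(s,w)$. It carries no flow in a nonnegative solution supported in $B$. Its potential equations are $y_w=y_v=y_{v'}$.

A *cell* with positive weights $\alpha_1,\dots,\alpha_l$ is a $D$-node fed by $s$, whose outputs are new $T$-nodes $t_1,\dots,t_l$ with these demands. Feasibility forces its ratios to be proportional to the weights. Its equations set the potential of the $D$-node to zero and require $\sum_i\alpha_iy(t_i)=0$.

The network is built in three steps.

*Step 1* For $j=1,\dots,h$, take a cell with weights $1,1$. Denote the potentials of its $T$-nodes by $\eta_j$ and $-\eta_j$.

*Step 2* For each variable $z_t$, take new $O$-nodes $v_0,\dots,v_{2h-1}$ and a new $T$-node $v_{2h}$, with arcs $(s,v_0)$ and $(s,v_{2h})$. For $i=1,\dots,2h$, add a $D$-node fed by $v_{i-1}$, whose outputs are $v_i$ and a new $T$-node $\tau_i$. All new demands are one. Wire $v_{2j-1}$ to the node of potential $\eta_j$ for $1\le j\le h$, and wire $v_{2j}$ to $v_0$ for $1\le j<h$.

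The feasible flows in this chain have one parameter, the flow $z_t\in(0,1]$ from the last $D$-node to $v_{2h}$. The flow reaching $v_i$ along the chain is $\varphi_i=z_t+2h-i$, and this determines the ratios. The potential equations give $y(v_{2j})=0$, $y(v_{2j-1})=\eta_j$, and
$$\varphi_{i-1}\,y(v_{i-1})=\varphi_i\,y(v_i)+y(\tau_i).$$
Hence
$$y(\tau_{2j})=-y(\tau_{2j-1})=(z_t+2h-2j+1)\,\eta_j .$$

*Step 3* Each entry of $M(z)\eta$ is now a linear combination of potentials already constructed, with integer coefficients independent of $z$. Every potential needed is available with both signs, so the coefficients can be taken positive. Adding $\eta_1+(-\eta_1)$ ensures that there are at least two terms. For each of the $h$ entries, add a cell with these coefficients as weights, and wire its $T$-nodes to the corresponding nodes.

The network is acyclic and has polynomial encoding length. Apart from the $h$ block equations of the $D$-nodes in Step 3, the potential equations can be ordered so that each determines one new potential, with only $\eta_1,\dots,\eta_h$ left free. Thus there are exactly $n$ full blocks. All nonbasic arcs are blocks by themselves, so $B$ is admissible.

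The remaining $h$ equations say $M(z)\eta=0$. Every $z\in(0,1]^m$ arises from a feasible flow and positive ratios. Therefore $B$ is a feasible basis for some ratios exactly when $\det M(z)\ne0$ for some $z\in(0,1]^m$, that is, when $\det M$ is a nonzero polynomial. ■

## 6 BASES FOR ALL RATIOS

The exceptional ratios in Theorem 3.2(ii) do occur. Let $s$ feed two $D$-nodes, each with the same two $T$-nodes as outputs. The nonslack arcs form a basis exactly when the two $D$-nodes use different ratios. This graph also has no leaf, so the leaf elimination of [5, Algorithm 7.1] does not apply to every basic feasible graph.

Call $B$ *ratio-free* if it is a basis for every $k$. If $B$ contains a supplying set, Lemma 3.1(ii) then makes it feasible for every $k$, with suitable demands.

**THEOREM 6.1 (Ratio-Free Bases)** *Let $B$ be a nondegenerate feasible basis of an uncapacitated distribution network for some ratios and demands.*

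(i) *$B$ is ratio-free if and only if all its selection trees have the same sign.*

(ii) *On acyclic networks with $p$ fixed, this can be decided in polynomial time.*

(iii) *Deciding it is coNP-complete for $p=2$ when cycles are allowed, and also for acyclic networks when $p$ is unrestricted. Both statements hold when every $D$-node has two outputs.*

The sign condition in (i) is an instance of Webb's notion of a Pfaffian pair; see [14]. Formula (6.1) below is in the spirit of the all minors matrix tree theorem [2].

*Proof* (i) If the signs agree, (2.3) never vanishes. As $k$ approaches the indicator vector of a selection $\sigma$ on the full blocks, $f_B(k)$ tends to $\operatorname{sgn}(\sigma)$. So if both signs occur, $f_B$ has a zero on the connected set of ratio vectors.

For the other parts we compute the signs. The set $B$ is supplying and touches all nodes. Hence each of the $n-p$ nodes of $N$ that are not $T$-nodes is the tail of a full block. Fix one such *primary* block for each. The other $p$ full blocks are single arcs $(v_i,w_i)$.

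If the primary arcs of a selection $\sigma$ contain a directed cycle, then $\operatorname{sgn}(\sigma)=0$. Otherwise they lead from each $v\in N$ to a $T$-node $\pi(v)$. Put $\pi(o)=o$. Column operations with the primary arcs replace $\chi_{w_i}-\chi_{v_i}$ by $\chi_{\pi(w_i)}-\chi_{\pi(v_i)}$. On the rows of their tails, the primary columns form $-I$ plus a nilpotent matrix. Thus

$$\operatorname{sgn}(\sigma)=\theta\,\det\bigl(\chi_{\pi(w_i)}-\chi_{\pi(v_i)}\bigr)_{i=1}^{p}, \tag{6.1}$$

where the rows are the $T$-nodes and $\theta=\pm1$ does not depend on $\sigma$.

(ii) We use pebbling as in [6]. Put a labelled pebble on each $v_i$ and $w_i$ other than $o$. A move takes the first occupied node, in a fixed topological order, that is not a $T$-node. It chooses an arc of that node's primary block and moves all pebbles there along it. No node is processed twice, so the reachable final positions are exactly the possible values of $\pi$ on these nodes. There are at most $n^{2p}$ positions. Search them and evaluate (6.1).

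(iii) Two selection trees of opposite signs certify a negative answer. For hardness we use the following NP-complete problem [6]: given distinct nodes $s_1,s_2,t_1,t_2$ of a digraph, decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Delete loops, repeated arcs, and arcs leaving $t_1$ or $t_2$. We may assume that $s_i$ reaches $t_i$, and that every node lies on a walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Replacing large out-stars by binary trees, we may also assume that all out-degrees are at most two. Add nodes $c_1,c_2$ and the arcs
$$(c_1,s_1),\quad(c_1,t_2),\quad(c_2,s_2),\quad(c_2,t_1),$$
and call the result $H$. It always has disjoint paths from $c_1$ to $t_2$ and from $c_2$ to $t_1$. It has disjoint paths from $c_1$ to $t_1$ and from $c_2$ to $t_2$ exactly when the given instance is positive.

Make $t_1,t_2$ into $T$-nodes, and make the other nodes of $H$, forming a set $W$, into $O$-nodes. If $v\in W$ has two out-neighbours, replace its leaving arcs by an arc to a new $D$-node with these two outputs. Add a source $s$ with arcs to $c_1$ and $c_2$. Let $B$ consist of all nonslack arcs. It is supplying and has $n$ full blocks.

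Take $(s,c_1)$ as the primary block of $s$. Then (6.1) becomes
$$\operatorname{sgn}(\sigma)=\theta\det(\chi_{\pi(c_1)},\chi_{\pi(c_2)}).$$
So a selection tree contains disjoint paths from $c_1,c_2$ to the two $T$-nodes, and its sign records which path ends where. Conversely, any two such paths extend to a selection tree. Since every node can reach a $T$-node, the other nodes can be attached one at a time by arcs into the part already built.

One sign therefore always occurs, and $B$ is a nondegenerate feasible basis for some data by Theorem 5.1. The other sign occurs exactly when the disjoint paths instance is positive. This proves hardness for $p=2$.

For the acyclic case, take a $T$-node $\tau_v$ for every node $v$ of $H$. For $v\in W$, take an $O$-node $w_v$ with two leaving arcs. The first goes to $\tau_v$. If $v$ has one out-neighbour $v'$, the second goes to $\tau_{v'}$. If it has two out-neighbours $v',v''$, the second goes to a new $D$-node with outputs $\tau_{v'},\tau_{v''}$. Add an $O$-node $w_0$ with arcs to $\tau_{c_1}$ and $\tau_{c_2}$. Finally, let the source feed a binary tree of $D$-nodes whose leaves are $w_0$ and the $w_v$.

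This network is acyclic, and the set $B'$ of its nonslack arcs is supplying. It has $p=|W|+2$. Counting one block for each node other than a $T$-node, a second block at $w_0$ and at each $w_v$, and the supply arc gives $(n-p)+(|W|+1)+1=n$ full blocks.

In either network, omit the equation $y_s=0$ of the supply arc from (2.2). The remaining equations on $N$ are invariant under adding constants, so the basis matrix is singular exactly when they have a nonconstant solution. In both networks these solutions correspond bijectively to the functions $y$ on $H$ such that $y(c_1)=y(c_2)$ and $y(v)$ is the ratio-weighted mean over the out-neighbours of $v$, for every $v\in W$. In the second network, $y(v)$ is the potential of $\tau_v$, and these values determine all other potentials.

Thus $B'$ is singular for the same ratios as $B$, whatever ratios are used in the binary tree. It follows that $B'$ satisfies Theorem 5.1(ii), and that it is ratio-free exactly when $B$ is. ■

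For $p=1$ the only nonprimary block is the supply arc, and (6.1) shows that every nondegenerate feasible basis is ratio-free. So two $T$-nodes is the smallest number for which hardness can hold.

## 7 FINAL REMARKS

For uncapacitated distribution networks, basic feasible graphs are described exactly by a node count and a reachability condition when the ratios and demands may be chosen. The description survives prescribing the demands if the basis is nondegenerate. For general manufacturing networks, Theorem 4.1 describes the patterns of basic feasible solutions. Theorems 5.2 and 6.1 show what further efficient descriptions would entail: a deterministic polynomial algorithm for Edmonds' problem in one case, and P = NP in the other.

These results give no bound on the number of simplex pivots. For a particular ratio vector, the determinant $f_B(k)$ may also still need to be evaluated. We leave two questions open.

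(1) Can the test in Theorem 6.1(ii) be carried out in time $\phi(p)\,|E|^{O(1)}$ for some function $\phi$?

(2) For prescribed costs and demands, which graphs are optimal bases for some ratios?
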